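# Emergent inertia from one negative gain in discrete-time distributed algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what the distributed algorithms of Heo, Shim, and Lee can do when their coupling gains may be negative. We consider a fixed strongly connected digraph, globally Lipschitz node functions, and positive target weights and scalings. We show that a stable coupling admits at most one negative gain. When this gain is tuned near a critical value and the node updates are reversed in sign, the network follows a second-order blended dynamics, although no agent has a momentum state. If the usual blended dynamics is contractive, accuracy $\epsilon$ is then reached in $O(\epsilon^{-1/2}\ln(1/\epsilon))$ iterations instead of $O(\epsilon^{-1}\ln(1/\epsilon))$. For weighted averaging with at least three agents, we prove matching lower bounds over all constant real parameters. If the transient must stay below a sufficiently large level $P$, the optimal iteration count is $\Theta(\max\{\epsilon^{-1/2},(P\epsilon)^{-1}\}\ln(1/\epsilon))$. The constants depend on the network.

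## 1 Introduction

A network of heterogeneous agents can carry out a computation that none of them could perform alone. The blended dynamics approach [2,3] describes such a network, under strong coupling, by a single averaged system. A discrete-time version that alternates node and coupling updates was given in [4].

Heo, Shim, and Lee [1] merged the two updates. Their agent $i\in\mathcal N:=\{1,\dots,N\}$ runs
$$
x_i[n+1]=\frac{a_i}{k}f_i(x_i[\,\cdot\,])+b_ix_i[n]+c_i\sum_{j}\alpha_{ij}x_j[n],\tag{1}
$$
where $x_i\in\mathbb R^m$, $f_i$ is globally Lipschitz, and $[\,\cdot\,]$ stands for $[n]$ in the explicit form and $[n+1]$ in the implicit form. The design target is
$$
\dot{\mathsf s}=f(\mathsf s):=\sum_{i=1}^N w_if_i(v_i\mathsf s),\qquad w_i,v_i>0. \tag{2}
$$
They determined all parameters with $b_i\ge0$ and $c_i>0$ that realize (2). One gain $c_i=\delta_i$ per agent remains free, and an iteration advances (2) by the time $\tau_{\mathsf s}/k$, where
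$$
\tau_{\mathsf s}=\Big(\sum_{i=1}^N\zeta_i/\delta_i\Big)^{-1} \tag{3}
$$
and $\zeta$ is a positive left null vector of a graph Laplacian. Their error bound is of order $1/k$ after order $k\ln k$ iterations. Decentralized gradient descent has the same trade-off [5].

The gains $\delta_i$ do not affect the equilibria of this design, and (3) has a pole as soon as one of them may be negative. This raises two questions. What emerges at the pole? And what is the best trade-off that (1) can achieve with arbitrary real parameters?

Section 2 shows that near the pole the network behaves as the second-order system
$$
J\ddot{\mathsf s}+\gamma\dot{\mathsf s}=f(\mathsf s), \tag{4}
$$
and that it does so on the time scale $\sqrt k$ rather than $k$. The inertia $J>0$ is a weighted sum of hitting times of the graph. The damping $\gamma$ is set by one agent. Under a stability condition on (4) or on (2), the asymptotic error remains $O(1/k)$. Section 3 gives a decentralized computation of the required gain and determines, up to constants, the optimal trade-off among accuracy, iteration count, and overshoot for weighted averaging. Unlike [1, Theorem 3], which concerns an error bound, this result concerns the actual trajectories. Section 4 gives applications, and the Appendix contains the proofs of the theorems.

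For gradient fields, (4) is Polyak's heavy-ball system [6]. Distributed momentum methods obtain such behavior by giving every agent a second state [7,8]. Additional states [9] or time-varying updates [4] can give a better dependence on $\epsilon$, and our lower bounds do not apply to them. Communication delays also change the time scale of the blended dynamics, but slow it down [10]. Time-varying negative step sizes were used for min-max problems in [11]. The square-root splitting of a defective eigenvalue, which underlies our acceleration, is classical [12] and also appears in optimal over-relaxation [13]. Our sign analysis uses the indefinite Lyapunov functions of inertia theory [14]. To our knowledge, neither the emergence of (4) from (1) nor the optimal trade-off for (1) has been obtained before.

**Note for reading:** All theorems cover both forms of (1). Matrices act on stacked vectors through the Kronecker product with $I_m$, which is omitted. The letters $C$ and $c$ denote positive constants that may change between lines. Like the constants in $O(\cdot)$, they do not depend on $k$, $n$, the initial state, or the parameter $\eta$ introduced below.

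### 1.1 Notation and preliminaries on graph theory

Throughout, $N\ge2$ and the digraph is strongly connected and has no self-loops. We have $\alpha_{ij}>0$ if $j$ sends to $i$, and $\alpha_{ij}=0$ otherwise. Put
$$
\tilde\alpha_{ij}:=\alpha_{ij}v_j/v_i,\qquad \tilde d_i:=\sum_j\tilde\alpha_{ij},\qquad \tilde{\mathcal L}:=\operatorname{diag}(\tilde d_i)-[\tilde\alpha_{ij}].
$$
Let $\zeta>0$ satisfy $\zeta^\top\tilde{\mathcal L}=0$ and $\zeta^\top\mathbf 1=1$, where $\mathbf 1$ is the all-ones vector. The matrix $\mathsf L:=\operatorname{diag}(\zeta_i)\tilde{\mathcal L}$ has zero row and column sums, so
$$
y^\top\mathsf Ly=\frac12\sum_{i,j}\zeta_i\tilde\alpha_{ij}(y_i-y_j)^2 . \tag{5}
$$
This is positive unless $y$ is constant. Hence $\mathsf L$ and $\mathsf L^\top$ have kernel $\operatorname{span}\{\mathbf 1\}$ and range $\mathbf 1^\perp$. We work with the scaled states $y_i:=x_i/v_i$. The spectral radius is $\rho(\cdot)$, and $\mathbf e_1$ is the first standard basis vector.

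## 2 Analysis of Emergent Second-Order Behavior

### 2.1 Coupling gains of arbitrary sign

The linear part of (1) fixes the vector $\operatorname{col}(v_i)$ exactly when $b_i=1-c_i\tilde d_i$. Let $c_i=\delta_i$ be nonzero real numbers, and define
$$
\mu_i:=\zeta_i/\delta_i,\qquad M:=\operatorname{diag}(\mu_i),\qquad \bar\mu:=\mathbf 1^\top\mu .
$$
In the scaled states, the linear part is $W:=I-M^{-1}\mathsf L$. We call the coupling *stable* if every eigenvalue of $W$ other than $1$ lies in the open unit disc.

**Proposition 1.**

1. *The eigenvalue $1$ of $W$ is simple if $\bar\mu\ne0$. If $\bar\mu=0$, it has a single Jordan block, of size two.*
2. *If the coupling is stable, then either all $\delta_i$ are positive, or exactly one is negative and $\bar\mu\le0$.*
3. *If $\delta_1<0$, $\bar\mu\le0$, and $0<\delta_i<1/\tilde d_i$ for $i\ge2$, then the coupling is stable.*

*Proof.* (1) The fixed vectors of $W$ are the constant vectors. The equation $Wu=u+\mathbf 1$ reads $\mathsf Lu=-\mu$, which is solvable exactly when $\bar\mu=0$. In that case $u$ is not constant, so (5) gives
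$$
J:=u^\top\mathsf Lu=-\mu^\top u>0. \tag{6}
$$
A third vector in the Jordan chain would solve $\mathsf Lu'=-Mu$. This requires $\mu^\top u=0$, which (6) excludes.

(2) Let $\mathcal E(y):=y^\top My$. The flow $\dot y=-M^{-1}\mathsf Ly$ preserves $\mu^\perp$, and $\dot{\mathcal E}=-2y^\top\mathsf Ly\le0$ along it. By stability, the nonzero eigenvalues of $M^{-1}\mathsf L$ have positive real parts. By part 1 and (6), every solution in $\mu^\perp$ therefore converges to a constant vector in $\mu^\perp$, where $\mathcal E=0$. Thus $\mathcal E\ge0$ on $\mu^\perp$.

If two of the $\mu_i$ were negative, a nonzero vector of $\mu^\perp$ supported on those two indices would have $\mathcal E<0$. If one of them, say $\mu_1$, were negative with $\bar\mu>0$, then $\mathbf e_1-(\mu_1/\bar\mu)\mathbf 1\in\mu^\perp$ would have $\mathcal E=\mu_1-\mu_1^2/\bar\mu<0$.

(3) We have $\mathcal E(Wy)-\mathcal E(y)=-2y^\top\mathsf Ly+\sum_i\zeta_i\delta_i(\tilde{\mathcal L}y)_i^2$. By (5) and the Cauchy–Schwarz inequality,
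$$
\mathcal E(Wy)-\mathcal E(y)\le-\sum_{i,j}\zeta_i\big(1-\max\{\delta_i,0\}\tilde d_i\big)\tilde\alpha_{ij}(y_i-y_j)^2,
$$
which is negative for nonconstant $y$. For $y\in\mu^\perp$, expanding $\mathcal E(y-y_1\mathbf 1)$ gives
$$
\mathcal E(y)=\sum_{i\ge2}\mu_i(y_i-y_1)^2-\bar\mu y_1^2 .
$$
Let $\mathcal Z$ be the sum of the real generalized eigenspaces of $W$ for the eigenvalues other than $1$. Since $\mu^\top W=\mu^\top$, we have $\mathcal Z\subset\mu^\perp$, and $\mathcal Z$ contains no nonzero constant vector. Hence $\mathcal E^{1/2}$ is a norm on $\mathcal Z$, in which $W$ is a strict contraction. ∎

The condition in part 3 on the agents $i\ge2$ is the one used in [1]. Only one agent has to change its gain.

### 2.2 Limiting behavior as $k\to\infty$

Fix $0<\delta_i<1/\tilde d_i$ for $i\ge2$. For $\eta>0$, choose
$$
\delta_1:=-\frac{\zeta_1}{\eta+\sum_{i\ge2}\zeta_i/\delta_i},\qquad (a_i,b_i,c_i):=\Big(-\frac{w_iv_i\delta_i}{\zeta_i},\ 1-\delta_i\tilde d_i,\ \delta_i\Big). \tag{7}
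$$
Then $\bar\mu=-\eta$. The coefficient $a_i$ is the negative of the one in [1], which compensates for the negative sign of (3). With $F(y):=\operatorname{col}(w_if_i(v_iy_i))$, the algorithm becomes
$$
M(y[n+1]-y[n])=-\mathsf Ly[n]-\frac1kF(y[\,\cdot\,]). \tag{8}
$$

Let $\mu^0$, $M_0$, $W_0$, $J$, and $\mathcal Z$ be the objects of Proposition 1 for $\eta=0$, so that $M=M_0-\eta\mathbf e_1\mathbf e_1^\top$. Fix $u$ with $\mathsf Lu=-\mu^0$. Every state has a unique decomposition
$$
y=\mathbf 1s+ur+z,\qquad s,r\in\mathbb R^m,\quad z\in\mathcal Z\otimes\mathbb R^m. \tag{9}
$$
The matrix $W_0$ maps $(s,r,z)$ to $(s+r,r,W_0z)$, and $(\mu^0)^\top y=-Jr$. Moreover, $\|W_0z\|_0\le\theta\|z\|_0$ for some $\theta<1$, where $\|z\|_0^2:=z^\top M_0z$.

Thus $r$ is a pattern of disagreement that acts as a velocity for the common state $s$. Summing the rows of (8) shows that the node updates act on this velocity as a force.

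For an initial state $y[0]$, let $s[0]$ be given by (9), and put
$$
\xi_0:=-\frac1\eta\sum_i\mu_iy_i[0],\qquad B:=1+\|y[0]\|+\|\xi_0\| .
$$
For $\eta\le1$ we always have $B\le C(1+\|y[0]\|)/\eta$. If the $y_i[0]$ are all equal, then $\xi_0=s[0]$ and $B\le C(1+\|y[0]\|)$.

**Theorem 1.** *Fix $\gamma>0$ and use (7) with $\eta=\gamma/\sqrt k$. Let $\mathsf s$ solve (4) with $\mathsf s(0)=s[0]$ and $J\dot{\mathsf s}(0)=\gamma(\xi_0-s[0])$. There are $k_0$ and $\theta_1<1$, and for each $T>0$ there is $C_T$, such that*
$$
\max_i\big\|y_i[n]-\mathsf s(n/\sqrt k)\big\|\le C_T\Big(\frac{B}{\sqrt k}+\theta_1^n\|y[0]\|\Big)
$$
*for all $k\ge k_0$, all initial states, and $0\le n\le T\sqrt k$.*

We call (4) the *second-order blended dynamics*. Its weights and scalings are those of the target (2).

### 2.3 Convergence under stability of the blended dynamics

For an infinite horizon we use either of two conditions. Neither requires the individual node dynamics to be stable. The second is the condition of [1].

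**Assumption 1.** For the chosen $\gamma$, system (4) has a globally exponentially stable equilibrium $(s^*,0)$.

**Assumption 2.** There are $H=H^\top\succ0$ and $\rho_{\mathsf s}>0$ such that $(s-s')^\top H^2(f(s)-f(s'))\le-\rho_{\mathsf s}\|H(s-s')\|^2$ for all $s,s'$. We write $s^*$ for the unique zero of $f$.

**Theorem 2.** *Use (7) in either of the following settings.*

1. *Assumption 1 holds, $\eta=\gamma/\sqrt k$, and $k$ is sufficiently large.*
2. *Assumption 2 holds and $\gamma_0/\sqrt k\le\eta\le\eta_0$, for suitable constants $\gamma_0\ge1$ and $\eta_0\in(0,1]$.*

*Then, for every initial state and every $n\ge0$,*
$$
\max_i\|y_i[n]-s^*\|\le\frac Ck+CB\exp\Big(-\frac{cn}{k\eta}\Big). \tag{10}
$$

With $\eta$ of order $k^{-1/2}$, the error is $O(1/k)$ after $O(\sqrt k\ln k)$ iterations. No particular initialization is needed. However, initial disagreement acts as an initial velocity and can be amplified by a factor of order $1/\eta$. Theorem 3 shows that this overshoot is the unavoidable price of the acceleration.

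**Remark 1.** Assumption 2 implies Assumption 1 when $\gamma^2>JL_H^2/\rho_{\mathsf s}$, where $L_H$ is the Lipschitz constant of $f$ in the norm $\|H\cdot\|$; compare [15]. To see this, put $\tilde{\mathsf s}=\mathsf s-s^*$. Half the derivative of $\|H(J\dot{\mathsf s}+\gamma\tilde{\mathsf s})\|^2+J^2\|H\dot{\mathsf s}\|^2$ is at most the negative definite form
$$
-\gamma\rho_{\mathsf s}\|H\tilde{\mathsf s}\|^2+2JL_H\|H\tilde{\mathsf s}\|\|H\dot{\mathsf s}\|-\gamma J\|H\dot{\mathsf s}\|^2 .
$$

## 3 Decentralized Design and Its Optimality

### 3.1 Decentralized computation of $\delta_1$

The sum in (7) is a global quantity, but agent 1 can obtain it from a scalar iteration. Let agent 1 hold $\chi_1\equiv0$, and let the other agents run
$$
\chi_i[n+1]=1+(1-\delta_i\tilde d_i)\chi_i[n]+\delta_i\sum_j\tilde\alpha_{ij}\chi_j[n],\qquad i\ge2. \tag{11}
$$

**Proposition 2.** *From any initial value, (11) converges geometrically to a vector $\chi$. With $S:=\sum_j\tilde\alpha_{1j}\chi_j$,*
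$$
\delta_1=-\frac1{S+\eta/\zeta_1},\qquad J=\sum_{i\ge2}\frac{\zeta_i\chi_i}{\delta_i}.
$$

*Proof.* The iteration matrix is a proper principal submatrix of an irreducible stochastic matrix, so its spectral radius is less than one. The limit satisfies $(\mathsf L\chi)_i=\mu_i$ for $i\ge2$. The entries of $\mathsf L\chi$ sum to zero, so $\mathsf L\chi=\mu^0$. The first row gives $\zeta_1S=\sum_{i\ge2}\mu_i$. Since $u+\chi$ is constant, (6) gives $J=(\mu^0)^\top\chi$. ∎

The number $\chi_i$ is the expected time to reach agent 1 from agent $i$, for the Markov chain whose rows $i\ge2$ are those of $W$. Given a designated agent and the values of $k$ and $\eta$, the design proceeds as follows.

- **Step 1)** The agents compute $\tilde d_i$ and $1/\zeta_i$ as in [1]. Each agent $i\ge2$ chooses $0<\delta_i<1/\tilde d_i$.
- **Step 2)** The agents run (11), and agent 1 forms $S$ and $\delta_1$.
- **Step 3)** The agents run (1) with the parameters (7).

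An error in $S$ only shifts $\eta$. It therefore suffices to compute $S$ to within a small multiple of $\eta$, which takes $O(\ln(1/\eta))$ iterations. As in [1], the admissible range of $k$ depends on global quantities, and here so does that of $\eta$.

### 3.2 The optimal trade-off

We now compare (7) with every other choice of constant parameters. The test problem is weighted averaging:
$$
m=1,\qquad f_i(x_i)=\beta_i-x_i/v_i,\qquad s^*=\hat w^\top\beta,\qquad \hat w:=w/\mathbf 1^\top w . \tag{12}
$$
The parameters $a_i,b_i,c_i,k$ may be any real numbers for which (1) is well defined. They may depend on the whole network and on the desired accuracy, but not on $\beta$ or $y[0]$. They need not satisfy $b_i=1-c_i\tilde d_i$.

We say that a parameter choice *achieves* $(\epsilon,n_0,P)$ if, whenever $\|\beta\|_\infty\le1$ and $\|y[0]\|_\infty\le1$,
$$
\|y[n]\|_\infty\le P\quad(n\ge0),\qquad \|y[n]-\mathbf 1s^*\|_\infty\le\epsilon\quad(n\ge n_0).
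$$
Let $\mathbf N(\epsilon,P)$ be the least $n_0$ achieved by any parameter choice. Let $\mathbf N_+(\epsilon)$ be the least $n_0$ achieved with $P=\infty$, $k>0$, $a_i\ge0$, and $c_i>0$. The latter class contains the designs of [1].

**Theorem 3.** *Let $N\ge3$. There are $\epsilon_0,P_0,c,C>0$, depending only on the network and on $(w,v)$, such that for $0<\epsilon\le\epsilon_0$ and $P_0\le P\le\infty$,*
$$
c\le\frac{\mathbf N(\epsilon,P)}{\max\{\epsilon^{-1/2},(P\epsilon)^{-1}\}\ln(1/\epsilon)}\le C,\qquad \mathbf N_+(\epsilon)\ge\frac c\epsilon\ln\frac1\epsilon .
$$
*The upper bound is attained by (7).*

The iteration count guaranteed in [1] therefore has the optimal order among positive designs. Allowing one negative gain halves the exponent, and no real parameters do better. The single parameter $\eta$ traces the entire optimal curve between these two regimes.

**Remark 2.** The assumption $N\ge3$ is necessary. For $N=2$, take the explicit form with $(a_i,b_i,c_i)$ as in (7), leaving both gains free. The iteration matrix for (12) is $I-\operatorname{diag}(\delta_i)\mathcal M$, where $\mathcal M=\tilde{\mathcal L}-\operatorname{diag}(w_i/\zeta_i)/k$. For large $k$, the matrix $\mathcal M$ has positive diagonal and negative determinant. The equations $\delta_1\mathcal M_{11}+\delta_2\mathcal M_{22}=2$ and $\delta_1\delta_2\det\mathcal M=1$ then have a real solution. The resulting iteration matrix is nilpotent, so accuracy $O(1/k)$ is reached in two steps.

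**Remark 3.** Proposition 1 relies on $v_i>0$. On the undirected three-node path with unit weights, $b=(2,1,0)$ and $c=(1,-\frac12,1)$ give a Jordan block of size three at the eigenvalue one. Its eigenvector is $(1,-1,-1)$.

## 4 Applications

### 4.1 Averaging on a triangle

Consider (12) on the undirected triangle with unit weights, $v_i=1$, $w_i=1/3$, and $\delta_2=\delta_3=1/4$. Then $\chi_2=\chi_3=4$, $J=32/3$, and $\delta_1=-1/(8+3\eta)$.

Take the explicit form with $\eta=2\sqrt{J/k}$, and let $\mathsf T$ be its iteration matrix. On the subspace $y_2=y_3$, the matrix $I-\mathsf T$ has trace $\eta/J+O(1/k)$ and determinant $1/(Jk)+O(k^{-3/2})$. The remaining eigenvalue of $\mathsf T$ tends to $1/4$. Hence
$$
\rho(\mathsf T)=1-\sqrt{\frac{3}{32k}}\,(1+o(1)).
$$
The design of [1] with all gains equal to $1/4$ has spectral radius $1-1/(4k)$. Both designs have asymptotic error $O(1/k)$.

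### 4.2 Weighted least-squares solver

Let $v_i=1$ and $f_i(x)=-\mathbf A_i^\top(\mathbf A_ix-\mathbf b_i)$, and suppose that $\sum_iw_i\mathbf A_i^\top\mathbf A_i\succ0$. Then (4) is the heavy-ball system of the weighted least-squares objective. After diagonalization, it consists of damped oscillators with positive stiffness, so Assumption 1 holds for every $\gamma>0$. By Theorem 2, every agent reaches the solution to accuracy $\epsilon$ in $O(\epsilon^{-1/2}\ln(1/\epsilon))$ iterations. During the iteration it stores and transmits a single vector.

## 5 Conclusion

This paper extended the design of [1] to coupling gains of arbitrary sign. One suitably tuned negative gain turns a mode of disagreement into a velocity and produces a second-order blended dynamics. For weighted averaging on a fixed network of at least three agents, this mechanism attains the optimal trade-off among accuracy, iteration count, and overshoot. The dependence of the constants on the network size, and the higher-order behavior suggested by Remark 3, remain open.

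## Appendix A. Proofs of Theorems 1–3

A superscript $+$ denotes the value at the next iteration. We write $\sigma:=1/(k\eta)$.

### A.1 One-step estimates

Let $G$ be globally Lipschitz, and consider
$$
M(e^+-e)=-\mathsf Le-\frac1kG(e[\,\cdot\,]). \tag{A.1}
$$
Decompose $e=\mathbf 1s+ur+z$ as in (9), and define
$$
\xi:=-\frac1\eta\mathbf 1^\top Me,\qquad R:=\eta\|\xi-s\|+\|z\|+\sigma\|G(\mathbf 1s)\| .
$$

**Lemma A.1.** *There is $\eta_1>0$ such that, for $\eta\le\eta_1$ and $\sigma\le1$, equation (A.1) is uniquely solvable and*
$$
\begin{aligned}
\|e-\mathbf 1s\|&\le C(\eta\|\xi-s\|+\|z\|),\\
s^+&=s+\tfrac\eta J(\xi-s)+O(\eta R),\\
\xi^+&=\xi+\sigma\mathbf 1^\top G(\mathbf 1s)+O(\sigma R),\\
\|z^+\|_0&\le\theta\|z\|_0+C\eta R .
\end{aligned}
$$
*The constants and $\eta_1$ depend on $G$ only through its Lipschitz constant.*

*Proof.* We have $M^{-1}=M_0^{-1}+O(\eta)$ and $1/k=\eta\sigma\le\eta$. For small $\eta_1$, the implicit equation is thus a fixed-point equation for a contraction.

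From $M=M_0-\eta\mathbf e_1\mathbf e_1^\top$ and $(\mu^0)^\top e=-Jr$, we get $\eta\xi=Jr+\eta(s+u_1r+z_1)$. Therefore
$$
r=\frac{\eta(\xi-s-z_1)}{J+\eta u_1}=\frac\eta J(\xi-s)+O(\eta R). \tag{A.2}
$$
The first equality gives the first claim, and hence $\mathsf Le=O(R)$. Next, (A.1) and Lipschitz continuity give
$$
\|e^+-e\|\le CR+\frac Ck\big(\|G(\mathbf 1s)\|+R+\|e^+-e\|\big).
$$
Since $\|G(\mathbf 1s)\|/k\le\eta R$, it follows for small $\eta_1$ that $e^+-e=O(R)$. In both forms, therefore,
$$
G(e[\,\cdot\,])=G(\mathbf 1s)+O(R),\qquad \tfrac1kG(e[\,\cdot\,])=O(\eta R).
$$

Summing the rows of (A.1) gives $\xi^+=\xi+\sigma\mathbf 1^\top G(e[\,\cdot\,])$, which proves the third claim. Finally,
$$
e^+=W_0e+(M_0^{-1}-M^{-1})\mathsf Le-\tfrac1kM^{-1}G(e[\,\cdot\,])=W_0e+O(\eta R).
$$
Taking the $s$- and $z$-components and using (A.2) proves the other two claims. ∎

### A.2 Proof of Theorem 1

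Put $h:=k^{-1/2}$, so that $\eta=\gamma h$ and $\sigma=h/\gamma$. Apply Lemma A.1 with $e=y$ and $G=F$. With $X:=(s,\xi)$, we obtain
$$
X^+=X+h\Phi(X)+O(hR),\qquad \Phi(s,\xi):=\Big(\frac\gamma J(\xi-s),\ \frac1\gamma f(s)\Big),
$$
where $R\le C(h(1+\|X\|)+\|z\|)$. The system $\dot X=\Phi(X)$ is (4) in first-order form. Denote its flow by $\varphi_t$. Then $\mathsf s(t)$ is the first component of $\varphi_t(X[0])$.

The quantity $\Gamma:=1+\|X\|+\|z\|_0$ satisfies $\Gamma^+\le(1+Ch)\Gamma$ and $\Gamma[0]\le CB$. Hence $\Gamma[n]\le C_TB$ for $nh\le T$.

Let $\theta_1:=(1+\theta)/2$. For small $h$, Lemma A.1 gives $\|z^+\|_0\le\theta_1\|z\|_0+Ch^2\Gamma$. Consequently,
$$
R[n]\le C_T\big(hB+\theta_1^n\|y[0]\|\big).
$$

Since $\Phi$ is globally Lipschitz, $\varphi_h(X)=X+h\Phi(X)+O(h^2(1+\|X\|))$. The error $D[n]:=X[n]-\varphi_{nh}(X[0])$ thus satisfies $D[0]=0$ and
$$
\|D[n+1]\|\le \exp(Ch)\|D[n]\|+C_T\big(h^2B+h\theta_1^n\|y[0]\|\big).
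$$
Summation gives $\|D[n]\|\le C_ThB$ for $nh\le T$. The theorem follows from $y-\mathbf 1s=O(R)$. ∎

### A.3 Proof of Theorem 2

Since $\mathbf 1^\top F(\mathbf 1s^*)=f(s^*)=0$, we can choose $y^\circ\perp\mathbf 1$ with $\mathsf Ly^\circ=-F(\mathbf 1s^*)$. By (8), the variable $e:=y-\mathbf 1s^*-y^\circ/k$ satisfies (A.1) with
$$
G(e):=F(\mathbf 1s^*+y^\circ/k+e)-F(\mathbf 1s^*).
$$
Put $g(s):=f(s^*+s)$. Then
$$
\|G(\mathbf 1s)\|\le C(\|s\|+1/k),\qquad \mathbf 1^\top G(\mathbf 1s)=g(s)+O(1/k). \tag{A.3}
$$
From now on, $s,\xi,z$ are the coordinates of $e$. In particular, $\xi[0]=\xi_0-s^*+\sigma\mathbf 1^\top My^\circ$.

In each setting we construct a function $U$, comparable to $\|s\|+\|\xi\|+\|z\|$, such that
$$
U^+\le(1-c\sigma)U+C\sigma/k. \tag{A.4}
$$
This gives $U[n]\le\exp(-c\sigma n)U[0]+C/k$. We have $U[0]\le CB$, and $\|e\|\le CU$ by Lemma A.1, so (10) follows.

*Setting 1.* Use $h$, $X$, $\Phi$, and $\varphi_t$ as in Section A.2, with $g$ in place of $f$. By (A.3), $R\le C(h\|X\|+\|z\|+h^3)$. Since $\Phi(0)=0$,
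$$
\begin{aligned}
X^+&=\varphi_h(X)+O(h^2\|X\|+h\|z\|+h^3),\\
\|z^+\|_0&\le\theta\|z\|_0+C(h^2\|X\|+h\|z\|+h^4).
\end{aligned}
$$
Assumption 1 gives $\|\varphi_t(X)\|\le C_0\exp(-2\lambda_0t)\|X\|$ for some $C_0\ge1$ and $\lambda_0>0$. Define the standard converse Lyapunov function
$$
V(X):=\sup_{t\ge0}\exp(\lambda_0t)\|\varphi_t(X)\| .
$$
It satisfies $\|X\|\le V(X)\le C_0\|X\|$ and $V(\varphi_h(X))\le\exp(-\lambda_0h)V(X)$. The supremum may be restricted to $t\le\lambda_0^{-1}\ln C_0$, so $V$ is globally Lipschitz.

For small $h$, the function $U:=V(X)+\|z\|_0$ therefore satisfies $U^+\le(1-\lambda_0h/2)U+Ch^3$. This is (A.4).

*Setting 2.* Here $\sigma\le\eta/\gamma_0^2\le\eta\le\eta_0$. Put
$$
V_1:=\|H\xi\|,\qquad V_2:=\|\xi-s\|,\qquad V_3:=\|z\|_0 .
$$
By (A.3), $R\le C(\sigma V_1+\eta V_2+V_3+\sigma/k)$. For small $\sigma$, Assumption 2 gives
$$
\|H(\xi+\sigma g(\xi))\|\le(1-2\rho_{\mathsf s}\sigma+L_H^2\sigma^2)^{1/2}V_1\le(1-\rho_{\mathsf s}\sigma/2)V_1 .
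$$
Also, $g(s)=g(\xi)+O(V_2)$. Take $\eta_0\le\min\{1,J,\eta_1\}$ small enough for the last display to hold. Lemma A.1 then yields a constant $C'$, independent of $\gamma_0$ and $\eta_0$, such that
$$
\begin{aligned}
V_1^+&\le(1-\rho_{\mathsf s}\sigma/2)V_1+C'\sigma(\sigma V_1+V_2+V_3+1/k),\\
V_2^+&\le(1-\eta/J)V_2+C'\big(\sigma V_1+(\sigma+\eta^2)V_2+\eta V_3+\sigma/k\big),\\
V_3^+&\le\theta V_3+C'\big(\eta\sigma V_1+\eta^2V_2+\eta V_3+\sigma/k\big).
\end{aligned}
$$
Let $\lambda:=\min\{1,\rho_{\mathsf s}/(8C')\}$ and $U:=V_1+\lambda V_2+V_3$. Choose $\gamma_0$ large and $\eta_0$ small so that
$$
2C'\eta_0\le\frac{\rho_{\mathsf s}}8,\qquad 2C'(\gamma_0^{-2}+\eta_0)\le\frac\lambda{2J},\qquad 3C'\eta_0\le\frac{1-\theta}2 .
$$
Adding the three inequalities with these weights gives
$$
U^+\le\Big(1-\frac{\rho_{\mathsf s}\sigma}4\Big)V_1+\Big(1-\frac\eta{2J}\Big)\lambda V_2+\frac{1+\theta}2V_3+\frac{3C'\sigma}k .
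$$
Since $\sigma\le\eta\le1$, this implies (A.4). ∎

In Setting 2, the constants depend on the $f_i$ only through their Lipschitz constants, $H$, $\rho_{\mathsf s}$, and upper bounds on $\|s^*\|$ and $\|F(\mathbf 1s^*)\|$.

### A.4 Proof of Theorem 3

*1) Upper bound.* Problem (12) satisfies Assumption 2. By the last observation of Section A.3, there is $C_1$ such that
$$
\|y[n]-\mathbf 1s^*\|_\infty\le\frac{C_1}k+\frac{C_1}\eta\exp\Big(-\frac{cn}{k\eta}\Big)
$$
for all admissible $\beta$ and $y[0]$, whenever $\gamma_0/\sqrt k\le\eta\le\eta_0$. Take
$$
k:=2C_1/\epsilon,\qquad \eta:=\max\{\gamma_0/\sqrt k,\ 2C_1/P\}.
$$
For small $\epsilon_0$ and large $P_0$, we have $\eta\le\eta_0$ and $\|y[n]\|_\infty\le2+P/2\le P$. The error is at most $\epsilon$ once $n\ge(k\eta/c)\ln(2C_1/(\eta\epsilon))$. Since $\eta\ge\gamma_0/\sqrt k$, the logarithm is $O(\ln(1/\epsilon))$, which gives the upper bound.

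*2) Consequences of accuracy.* Suppose that a parameter choice achieves $(\epsilon,n_0,P)$ with $\epsilon$ small. Either form of (1), applied to (12), can be written as
$$
y^+=\mathsf Ty+K\beta,
$$
where $K$ is diagonal and $\mathsf T_{ij}=\delta_i\tilde\alpha_{ij}$ for $j\ne i$. Here $\delta_i=c_i$ in the explicit form and $\delta_i=c_i/(1+a_i/(kv_i))$ in the implicit form. All $\delta_i$ are positive in the class defining $\mathbf N_+$.

Taking $\beta=0$ gives $\|\mathsf T^n\|_\infty\le P$ for all $n$, and $\|\mathsf T^{n_0}\|_\infty\le\epsilon$. Hence
$$
\rho(\mathsf T)=1-\vartheta,\qquad \vartheta>0,\qquad (1-\vartheta)^{n_0}\le\epsilon. \tag{A.5}
$$

The steady-state map $Y:=(I-\mathsf T)^{-1}K$ satisfies $|Y_{ij}-\hat w_j|\le\epsilon$. For $j\ne i$, the $(i,j)$ entry of $(I-\mathsf T)Y=K$ reads
$$
(1-\mathsf T_{ii})Y_{ij}=\delta_i\sum_l\tilde\alpha_{il}Y_{lj}.
$$
Since $Y_{ij}\ge\hat w_j/2>0$, this gives $1-\mathsf T_{ii}=\delta_i(\tilde d_i+O(\epsilon))$. In particular, $\delta_i\neq0$, because $I-\mathsf T$ has no zero row. With $\mu_i:=\zeta_i/\delta_i$ and $M:=\operatorname{diag}(\mu_i)$, we conclude that
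$$
I-\mathsf T=M^{-1}(\mathsf L+E),\qquad E\ \text{diagonal},\quad\|E\|\le C\epsilon .
$$
All constants below are independent of the parameter choice.

*3) A polynomial identity.* Define
$$
p(t):=\det(\mathsf L+E+tM)=\sum_{l=0}^Np_lt^l .
$$
The coefficient $p_l$ is homogeneous of degree $l$ in $\mu$, and its coefficients are principal minors of $\mathsf L+E$. If $p_l^0$ denotes its value at $E=0$, then
$$
|p_0|\le C\epsilon,\qquad |p_l|\le C\|\mu\|^l,\qquad |p_l-p_l^0|\le C\epsilon\|\mu\|^l. \tag{A.6}
$$

Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp$. By (5), $\mathsf L_Q:=Q^\top\mathsf LQ$ has positive definite symmetric part, and hence so does its inverse. Put $\kappa:=\det\mathsf L_Q/N>0$. For small $t$, a Schur complement in the basis $[\mathbf 1/\sqrt N,\,Q]$ gives
$$
\det(\mathsf L+tM)=\frac{\det(\mathsf L_Q+tQ^\top MQ)}N\Big(t\bar\mu-t^2\mu^\top Q(\mathsf L_Q+tQ^\top MQ)^{-1}Q^\top\mu\Big).
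$$
Thus $p_1^0=\kappa\bar\mu$. If $\bar\mu=0$ and $\mu\ne0$, then $p_2^0=-\kappa\mu^\top Q\mathsf L_Q^{-1}Q^\top\mu<0$.

The two forms $p_1^0$ and $p_2^0$ therefore have no common zero on the unit sphere. By compactness, homogeneity, and (A.6), there is $\nu>0$ such that, for small $\epsilon$,
$$
\frac{|p_1|}{\|\mu\|}+\frac{|p_2|}{\|\mu\|^2}\ge\nu. \tag{A.7}
$$

*4) Consequences of stability.* Let $\omega_1,\dots,\omega_N$ be the eigenvalues of $(I-\mathsf T)^{-1}=(\mathsf L+E)^{-1}M$. Then $p_0\neq0$ and $p(t)=p_0\prod_j(1+t\omega_j)$. From $|1-1/\omega_j|\le1-\vartheta$, we get $|\omega_j|\le1/\vartheta$ and $\operatorname{Re}\omega_j>1/2$. The first bound gives
$$
|p_l|\le C\epsilon/\vartheta^l,\qquad |p(\vartheta)|\le C\epsilon. \tag{A.8}
$$

To use the second bound, let $\pi_l$ and $\pi_l'$ be the elementary symmetric functions of the $\omega_j$ and of the $\omega_j-\frac12$, respectively. All $\pi_l'$ are positive, because they are the coefficients of a monic real polynomial with roots in the open left half-plane. Moreover,
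$$
\pi_l=\sum_{j\le l}\binom{N-j}{l-j}2^{j-l}\pi_j' .
$$
Termwise comparison gives $\pi_{l+1}\ge\frac{N-l}{2(l+1)}\pi_l$. Since $p_l=p_0\pi_l$ and $N\ge3$, it follows that
$$
|p_1|\le C|p_2|\le C\|\mu\|^2,\qquad |p_2|\le C|p_3|\le C\|\mu\|^3 .
$$
Substituting these bounds in (A.7) shows that
$$
\|\mu\|\ge c. \tag{A.9}
$$

*5) Three bounds on $\vartheta$.* First, (A.7) and (A.8) give $\nu\le C\epsilon\big((\vartheta\|\mu\|)^{-1}+(\vartheta\|\mu\|)^{-2}\big)$. Hence
$$
\vartheta\|\mu\|\le C\sqrt\epsilon ,
$$
and (A.9) yields $\vartheta\le C\sqrt\epsilon$.

Second, suppose that $P<\infty$. The series $((1+\vartheta)I-\mathsf T)^{-1}=\sum_{n\ge0}(1+\vartheta)^{-n-1}\mathsf T^n$ has $\infty$-norm at most $P/\vartheta$. The same matrix equals
$$
(\mathsf L+E+\vartheta M)^{-1}M=\frac{\operatorname{adj}(\mathsf L+E+\vartheta M)\,M}{p(\vartheta)} .
$$
We have $\operatorname{adj}\mathsf L=\kappa\mathbf 1\mathbf 1^\top$ and $\|E+\vartheta M\|\le C\sqrt\epsilon$. For small $\epsilon$, every entry of the adjugate above is thus at least $\kappa/2$. By (A.8) and (A.9),
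$$
\frac P\vartheta\ge\frac{\kappa\|\mu\|_1}{2|p(\vartheta)|}\ge\frac c\epsilon ,
$$
that is, $\vartheta\le CP\epsilon$.

Third, suppose that all $\delta_i$ are positive. Then $\bar\mu\ge\|\mu\|$, so (A.6) and (A.9) give $|p_1|\ge\kappa\|\mu\|/2\ge c$. By (A.8), $\vartheta\le C\epsilon$.

For small $\epsilon$, the first bound gives $\vartheta\le1/2$. Then (A.5) implies $n_0\ge\ln(1/\epsilon)/(2\vartheta)$. The first two bounds on $\vartheta$ now prove the lower bound on $\mathbf N(\epsilon,P)$, and the third proves the lower bound on $\mathbf N_+(\epsilon)$. ∎
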